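# Optimal Information-Theoretic Tracking of Time-Varying Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Relative Entropy Adaptive Density (READY) update of van Os (2023) yields a minimax rate-optimal filter in every finite-dimensional convex model. The key result is a sharp inequality: with $K$ parameters and penalty $\rho$, the updated density, evaluated at the observation that produced it, integrates to at most $1+K/(1+\rho)$. Using this function to anchor the prediction step gives a global contraction in Kullback-Leibler divergence, with rate $\rho/(1+\rho)$ and noise floor $\log(1+K/(1+\rho))$. No condition on curvature, moments or density ratios is needed. The filter tracks a drifting density at the optimal rate, date by date and without logarithmic losses. For a constant density it is a one-pass estimator with risk at most $4K/(T+4)$. The theory extends to nonparametric mixtures, including normal location mixtures, where the filter again attains the minimax rate.

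## 1 Introduction

An observation-driven filter compresses the past into a single predicted density and revises it as each observation arrives. Score-driven models (Creal et al., 2013; Harvey, 2013) are the leading example. Their usual justification is that one revision locally reduces the Kullback-Leibler divergence (KLD) from the truth (Blasques et al., 2015). This leaves open how much is lost by the compression. Can such a filter forecast as accurately as the best procedure that keeps the whole sample?

The READY update of van Os (2023) is a natural candidate. It trades the log likelihood of the newest observation against $\rho$ times the KLD from the prediction, so it does not depend on the parameterization. Its global theory, however, covers one time-varying parameter, requires a smooth and strongly concave log density, and has constants that depend on the curvature. The case of several parameters was left open.

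We answer the question for convex models, that is, sets of densities closed under mixing. These include histograms, linear pools, series expansions under positivity constraints and nonparametric mixtures. Write $\alpha=1/(1+\rho)$. We leave the READY update unchanged and replace the long-run density in its prediction step by one generated by the update itself. For every convex model with $K$ parameters, every true density $p_t^0$ and every member $q$ of the model, we prove

$$
\mathbb E_{t-1}\mathcal D(q\|p_{t+1|t})\le(1-\alpha)\,\mathcal D(q\|p_{t|t-1})+\alpha\big[\mathcal D(q\|p_t^0)+\log(1+\alpha K)\big]. \tag{1}
$$

The model enters only through its dimension. If the truth moves by at most $\Delta^2j^{2\beta}$ in KLD over $j$ periods, the forecast risk is at most $3(K^{2\beta}\Delta^2)^{1/(1+2\beta)}$, apart from an exponentially vanishing initial term. For small $\Delta$, no procedure improves on this by more than a universal factor, in any such model. With the original prediction step, the same rate is attained up to logarithmic factors.

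Two illustrations treat infinite-dimensional models. For normal location mixtures we determine the minimax rates of tracking and of estimation and show that the filter attains both. Mixtures of Student's $t$ densities give guarantees for jointly time-varying location, scale and tail thickness, where the log likelihood is not concave.

The closest earlier work falls into two groups. The first concerns tracking. Donker van Heel et al. (2026) bound the mean squared parameter error of multivariate score-driven filters under curvature conditions. Mazzetto and Upfal (2023) find minimax rates under drift for discrete and smooth densities, in total variation and $L^2$. Zhang et al. (2026) bound the dynamic regret of mixture weights without bounded gradients, by propagating a distribution over the weights. Regret bounds apply to arbitrary data but control only a sum over dates. Our bounds hold at each date, and the filter stores one parameter vector.

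The second group concerns estimation of a fixed mixture of arbitrary densities. The optimal KLD rate $K/T$ was established only recently, by Compton et al. (2026). They use a batch procedure built from covers of size exponential in $K$, and they also obtain optimal tail bounds. We attain the rate in expectation with constant four, in one pass, and allow the target to move. Earlier recursive methods include stochastic mirror descent, whose guarantees depend on density ratios and curvature (Ahmadypour et al., 2026). They also include predictive recursion and Soft-Bayes, whose general guarantees in Martin and Tokdar (2009) and Orseau et al. (2017) are polynomially slower than $1/T$.

Section 2 defines the filter and Section 3 develops the theory. Section 4 treats estimation, Section 5 gives the illustrations and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

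### 2.1 The READY update in a convex model

Observations $y_t$ take values in a Borel subset $\mathcal Y$ of a Euclidean space. Densities and unmarked integrals refer to a $\sigma$-finite measure $\mu$. We write $\mathcal D(q\|p)=\int q\log(q/p)$ and $h^2(q,p)=\int(\sqrt q-\sqrt p)^2$, so that $h^2\le\mathcal D$.

The filtration $(\mathcal F_t)$ contains the observations and possibly latent variables. The true density $p_t^0$ is the conditional density of $y_t$ given $\mathcal F_{t-1}$, and $\mathbb E_{t-1}$ is the corresponding expectation. The postulated model is $\mathcal P=\{p(\cdot|\theta):\theta\in\Theta\}$.

**Assumption 1 (Convex model)** *$\Theta$ is a compact, convex and metrizable subset of a topological vector space. The function $p(y|\theta)$ is a Borel density in $y$, and is continuous and affine in $\theta$.*

**Assumption 2 (Dominating member)** *There are $\bar p\in\mathcal P$ and $B<\infty$ such that $\bar p>0$ and $p\le B\bar p$ for all $p\in\mathcal P$.*

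Both assumptions are maintained throughout. When $\Theta\subset\mathbb R^K$, Assumption 2 is automatic with $B=K+1$, once outcomes that are impossible under every member are removed from $\mathcal Y$. Indeed, the centroid $\bar\theta$ satisfies $\bar\theta-(\theta-\bar\theta)/K\in\Theta$ for all $\theta\in\Theta$ (Schneider, 2014). Non-negativity of the corresponding density gives $p(\cdot|\theta)\le(K+1)p(\cdot|\bar\theta)$.

Given a prediction $p\in\mathcal P$, an outcome $y$ and a penalty $\rho>0$, the READY update is

$$
p_y\in\operatorname*{argmax}_{q\in\mathcal P}\{\log q(y)-\rho\,\mathcal D(p\|q)\}. \tag{2}
$$

Taking $p=p_{t|t-1}$ and $y=y_t$ gives $p_{t|t}$. We always write $\alpha=1/(1+\rho)$. The following facts about projections are classical (Bell and Cover, 1980; Li, 1999).

**Lemma 1 (Projection)** *For every probability measure $Q$ on $\mathcal Y$, the map $q\mapsto\int\log(q/\bar p)\,dQ$ has a maximizer $\Pi(Q)\in\mathcal P$. Any maximizer is positive $Q$-almost everywhere and satisfies*

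$$
\int\frac{q}{\Pi(Q)}\,dQ\le1\qquad\text{for all }q\in\mathcal P.
$$

*If $Q$ has density $g$, then $\mathcal D(q\|\Pi(g))\le\mathcal D(q\|g)$ for all $q\in\mathcal P$.*

As van Os (2023) observes, (2) is the projection of $\alpha\delta_y+(1-\alpha)p$. The update therefore exists and, with the integral taken over $\{p>0\}$,

$$
\alpha\frac{q(y)}{p_y(y)}+(1-\alpha)\int\frac{q\,p}{p_y}\le1\qquad\text{for all }q\in\mathcal P. \tag{3}
$$

Boundary solutions are allowed. Ties are broken by any Borel rule. Such a rule exists because our objectives are Borel and are upper semicontinuous on the compact set $\Theta$ (Brown and Purves, 1973).

### 2.2 Prediction step

The density-level prediction step of van Os (2023) minimizes $\mathcal D(p_{t|t}\|q)+\tau\mathcal D(\bar p\|q)$ over $q\in\mathcal P$. In a convex model the solution is a mixture, as in the fixed-share rule of Herbster and Warmuth (1998). The choice $\tau=\alpha^2/(1-\alpha^2)$ gives

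$$
p_{t+1|t}=(1-\alpha^2)p_{t|t}+\alpha^2\bar p. \tag{4}
$$

Our sharpest results use a moving anchor in place of $\bar p$. For $p\in\mathcal P$ define

$$
p^\sharp(y):=p_y(y),\qquad S(p):=\int p^\sharp,\qquad \tilde p:=p^\sharp/S(p).
$$

Thus $p^\sharp(y)$ is the likelihood that $y$ would receive after being observed. Comparing with $q=p$ in (2), and taking $q=\bar p$ in (3), shows that

$$
\max\{p,\alpha\bar p\}\le p^\sharp\le B\bar p,\qquad 1\le S(p)\le B. \tag{5}
$$

Normalizing a refitted likelihood is the idea behind sequential normalized maximum likelihood (Roos and Rissanen, 2008) and the predictor of Mourtada and Gaïffas (2022). Here the predicted density takes the place of the past sample.

The *self-anchored* filter combines (2) with

$$
p_{t+1|t}=\Pi\big((1-\alpha)p_{t|t}+\alpha\,\tilde p_{t|t-1}\big). \tag{6}
$$

This is the same density-level step, with $\tau=1/\rho$ and anchor $\tilde p_{t|t-1}$. It adds no tuning parameter. Each projection, and each evaluation of $p^\sharp$, is a concave maximization over $\Theta$. Both filters start from $p_{1|0}=\bar p$.

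### 2.3 Examples of convex models

**Example 1 (Histogram)** *Let $\mathcal P$ consist of all mixtures of $K+1$ densities with disjoint supports, called cells. The update multiplies all cell probabilities by $1-\alpha$ and adds $\alpha$ to the observed cell. Hence $S(p)=1+\alpha K$.*

**Example 2 (Linear pool)** *Let $\mathcal P$ consist of all mixtures of $K+1$ fixed densities, in the spirit of Geweke and Amisano (2011). The components may have different tails or supports and may be nearly collinear.*

**Example 3 (Gram-Charlier)** *Let $p(y|\theta)=\phi(y)\{1+\sum_{j=1}^K\theta_jH_j(y)\}$, with $\phi$ the standard normal density and $H_j$ the monic Hermite polynomials. Let $\Theta$ be the set on which this function is non-negative (Jondeau and Rockinger, 2001).*

**Example 4 (Nonparametric mixture)** *Let $p(y|\theta)=\int f(y,u)\,\theta(du)$, where the density $f(\cdot,u)$ is continuous in $u$ and $\theta$ is any probability measure on a compact set $U\subset\mathbb R^d$. Assumption 1 holds in the weak topology.*

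In a finite-dimensional convex model the Hessian of $\log p(y|\theta)$ has rank at most one and may be unbounded. The curvature conditions of van Os (2023) therefore cannot hold when $K\ge2$.

## 3 Theory

### 3.1 Optimism of the update

The excess mass $S(p)-1$ measures how much the update overfits its own observation. We define the effective dimension as

$$
K_\alpha:=\sup_{p\in\mathcal P}\frac{S(p)-1}{\alpha}.
$$

**Theorem 1 (Sharp optimism bound)**

*(i) If $\Theta\subset\mathbb R^K$, then $K_\alpha\le K$. That is, for every $p\in\mathcal P$ and $\rho>0$,*

$$
\int p_y(y)\,\mu(dy)\le1+\frac{K}{1+\rho}.
$$

*(ii) In general, $K_\alpha\le4m$ whenever there are Borel functions $f_1,\dots,f_m,\varepsilon$ and $c_1,\dots,c_m$ such that, for all $y$ and $\theta$,*

$$
\Big|p(y|\theta)-\sum_{i=1}^mc_i(\theta)f_i(y)\Big|\le\varepsilon(y),\qquad\int\frac{f_i^2}{\bar p}<\infty,\qquad\int\frac{\varepsilon^2}{\bar p}\le\frac{\alpha^3}{48}.
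$$

Part (i) is a finite-sample counterpart of the correction of Akaike (1973), with $1+\rho$ as the sample size. Example 1 attains equality, so no convex model overfits more than a histogram of the same dimension.

Convexity cannot be dropped. Consider a one-parameter curve of $N$-cell histograms that passes through $p$ and through all $N$ of its histogram updates. This model has $S(p)=1+\alpha(N-1)$, with $N$ arbitrary.

The proof writes $S(p)-(1-\alpha)$ as the trace of a kernel of rank at most $K+1$. Condition (3) bounds each column of this kernel, but in a norm that differs from column to column. The optimal value of (2) provides a single weight under which all these bounds hold together. The use of a change of density is reminiscent of Lewis (1978).

From now on, $K\ge1$ denotes any upper bound on $K_\alpha$. In finite-dimensional models we take it to be the number of parameters.

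### 3.2 Optimality

We begin with an inequality that holds for each realized observation.

**Lemma 2 (Realized global improvement)** *For all $p,q\in\mathcal P$ and $y\in\mathcal Y$,*

$$
\mathcal D(q\|p_y)\le\mathcal D(q\|p)+\frac1\rho\Big(1-\frac{q(y)}{p^\sharp(y)}\Big).
$$

The update thus moves closer, over the whole sample space, to every member at finite divergence that still fits $y$ better than the update does. Related inequalities for the KLD between mixing weights underlie Martin and Tokdar (2009) and Orseau et al. (2017). Averaging over $y$ and using Theorem 1 gives the next result.

**Proposition 1 (Expected global improvement)** *For any true density $p_t^0$ and any $\mathcal F_{t-1}$-measurable $q\in\mathcal P$,*

$$
\mathbb E_{t-1}\mathcal D(q\|p_{t|t})\le\mathcal D(q\|p_{t|t-1})-\frac1\rho\Big[\tfrac12h^2(q,p_{t|t-1})-3h^2(q,p_t^0)-3\alpha K\Big].
$$

Van Os (2023) calls the set of predictions that may deteriorate in expectation the noise-dominated region. Under correct specification, Proposition 1 places it inside the ball $h^2(p_t^0,\cdot)\le6\alpha K$. The prediction step (6) turns this improvement into a linear contraction.

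**Theorem 2 (Global linear contraction)** *Consider the self-anchored filter. For any true density $p_t^0$ and any $\mathcal F_{t-1}$-measurable $q,r\in\mathcal P$,*

$$
\begin{aligned}
\mathbb E_{t-1}\mathcal D\big((1-\alpha)q+\alpha r\,\|\,p_{t+1|t}\big)\le{}&(1-\alpha)\,\mathcal D(q\|p_{t|t-1})\\
&+\alpha\big[\mathcal D(r\|q)+\mathcal D(r\|p_t^0)+\log(1+\alpha K)\big].
\end{aligned}
$$

*In particular, $r=q$ gives (1). Hence, for every $\mathcal F_0$-measurable $q\in\mathcal P$,*

$$
\mathbb E\,\mathcal D(q\|p_{T+1|T})\le(1-\alpha)^T\log B+\log(1+\alpha K)+\sum_{t=1}^T\alpha(1-\alpha)^{T-t}\,\mathbb E\,\mathcal D(q\|p_t^0). \tag{7}
$$

The three terms in (7) are the costs of initialization, noise and bias. The truth need not belong to the model. For example, if $p_t^0$ is $q$ with a fraction $\epsilon$ of arbitrary contamination, the last term is at most $-\log(1-\epsilon)$. Appendix A.1 shows that the contraction rate and the noise floor are both attained to first order as $\alpha K\to0$.

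### 3.3 Tracking

**Assumption 3 (Drift)** *All $p_t^0$ belong to $\mathcal P$. For some $\Delta>0$ and $\beta\in(0,1]$,*

$$
\mathbb E\,\mathcal D(p_t^0\|p_s^0)\le\Delta^2(t-s)^{2\beta}\qquad\text{for all }s<t.
$$

The value $\beta=1/2$ describes random-walk behavior and $\beta=1$ a steady trend. We call the path *exogenous* if it is $\mathcal F_0$-measurable. This covers deterministic paths and state-space models, for which the latent path can be placed in $\mathcal F_0$.

**Theorem 3 (Tracking risk)** *Let Assumption 3 hold and use the self-anchored filter. If the path is exogenous, then for every $T\ge0$,*

$$
\mathbb E\,\mathcal D(p_{T+1}^0\|p_{T+1|T})\le\alpha K+2\Delta^2\alpha^{-2\beta}+(1-\alpha)^T\log B. \tag{8}
$$

*If the path depends on past observations in an arbitrary way, then*

$$
\mathbb E\,h^2(p_{T+1}^0,p_{T+1|T})\le2\alpha K+8\Delta^2\alpha^{-2\beta}+2(1-\alpha)^T\log B. \tag{9}
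$$

For a model with $K>\Delta^2$ parameters, define

$$
\alpha_*:=(\Delta^2/K)^{1/(1+2\beta)},\qquad R_K:=(K^{2\beta}\Delta^2)^{1/(1+2\beta)}.
$$

At $\alpha=\alpha_*$, the bounds (8) and (9) equal $3R_K$ and $10R_K$, apart from their initial terms. The original filter does almost as well.

**Corollary 1 (Static anchor)** *Use the prediction step (4) with $\rho\ge1$. Put $L=2+\log(B/\alpha^2)$ and $\gamma=1/(2\rho L)$. For any true densities and any $\mathcal F_0$-measurable $q\in\mathcal P$,*

$$
\mathbb E\,\mathcal D(q\|p_{T+1|T})\le(1-\gamma)^T\log B+8L\alpha K+6L\sum_{t=1}^T\gamma(1-\gamma)^{T-t}\,\mathbb E\,h^2(q,p_t^0).
$$

For an exogenous path satisfying Assumption 3 and $\alpha=\alpha_*\le1/2$, the limiting risk is therefore $O(L^3R_K)$.

It remains to show that $R_K$ cannot be improved. We say that $\mathcal P$ contains a *$(k,b)$-cube* if there are $p_c\in\mathcal P$ and orthonormal $g_1,\dots,g_k\in L^2(p_c)$ such that, for $a=\sqrt{b/k}$ and all $\sigma\in\{-1,1\}^k$,

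$$
\Big|a\sum_i\sigma_ig_i\Big|\le\frac12\qquad\text{and}\qquad p_c\Big(1+a\sum_i\sigma_ig_i\Big)\in\mathcal P.
$$

**Theorem 4 (Minimax lower bound)** *Suppose that $\mathcal P$ contains a $(k,b)$-cube, and let $\hat p$ be any density forecast based on $y_1,\dots,y_T$. Then some deterministic path satisfying Assumption 3 has*

$$
\mathbb E\,h^2(p_{T+1}^0,\hat p)\ge\min\{b/24,\;R_k/144\}.
$$

*Moreover, some constant path has $\mathbb E\,h^2(p^0,\hat p)\ge\min\{b/24,\;k/(384T)\}$.*

Every identified model whose parameter set has non-empty interior in $\mathbb R^K$ contains a $(K,b)$-cube for some $b>0$ (Appendix A.2). Consequently, **in each such model and for all small $\Delta$, the long-run minimax KLD risk over exogenous paths lies between $R_K/144$ and $3R_K$**, and the self-anchored filter achieves the upper bound. By (9), it is also rate-optimal in Hellinger loss when the path reacts to the data. For histograms, a lower bound of $R_K/288$ holds whenever $R_K\le1$.

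## 4 Estimation

If the density is constant, the penalty should grow with the sample.

**Corollary 2 (One-pass estimation)** *Let the observations be i.i.d. with density $p^0\in\mathcal P$. Run the self-anchored filter with $\rho_t=t/2$, so that $\alpha_t=2/(t+2)$. If $\Theta\subset\mathbb R^K$, then for every $T$,*

$$
\mathbb E\,\mathcal D(p^0\|p_{T+1|T})\le\frac{4K}{T+4}.
$$

*In general, the bound holds with $K=\max\{\log B,K_{\alpha_1},\dots,K_{\alpha_T}\}$.*

The estimator belongs to the model and does not require the horizon to be known. By Theorem 4, its rate is optimal.

Under drift, the best penalty depends on $\Delta$ and $\beta$. Standard likelihood weighting removes this dependence for the time-averaged risk.

**Corollary 3 (Unknown drift)** *Let $\Theta\subset\mathbb R^K$ and let the path be exogenous and satisfy Assumption 3. Run self-anchored filters with $\alpha=2^{-1},\dots,2^{-N}$. Let $\hat p_t$ be the average of their predictions, weighted by their predictive likelihoods up to time $t-1$. If $2^{-N}\le\alpha_*\le1/2$, then*

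$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal D(p_t^0\|\hat p_t)\le4R_K+\frac{\alpha_*^{-1}\log B+\log N}{T}.
$$

## 5 Illustrations

### 5.1 Location

Write $\ell(x)=\log x/\log\log x$ for large $x$.

**Proposition 2 (Normal location mixtures)** *In Example 4, let $f(y,u)=\phi(y-u)$ and $U=[-M,M]$ with $M>0$. Then Assumption 2 holds and $K_\alpha=O(\ell(1/\alpha))$ as $\alpha\to0$. In both KLD and squared Hellinger loss, with constants depending on $M$:*

*(i) the long-run minimax risk over exogenous paths satisfying Assumption 3 has order $\big(\ell(1/\Delta)^{2\beta}\Delta^2\big)^{1/(1+2\beta)}$ as $\Delta\to0$;*

*(ii) the minimax risk for $T$ i.i.d. observations has order $\ell(T)/T$.*

*The self-anchored filter attains both rates.*

Jia et al. (2023) list the rate in (ii) as an open problem and report an upper bound of order $\ell(T)^{3/2}/T$. The lower bound of order $(\log T)/T$ quoted in their list was proved for subgaussian mixing laws, as their introduction notes. It does not carry over to compact support. For earlier static bounds under compact support, see Polyanskiy and Wu (2021).

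### 5.2 Volatility and tails

The empirical models of van Os (2023) use a Student's $t$ density with either a moving location or a moving scale. This family is not convex, but the filter can be run on its convex hull.

**Proposition 3 (Student's $t$ mixtures)** *In Example 4, let $f(\cdot,u)$ be the $t$ density whose location, scale and degrees of freedom $u=(\xi,s,\nu)$ range over a compact box in $\mathbb R\times(0,\infty)^2$. Then Assumption 2 holds and $K_\alpha=O(\log^3(1/\alpha))$ as $\alpha\to0$.*

By Theorem 3, all three characteristics may move at once, and the density is tracked at the parametric rate $\Delta^{2/(1+2\beta)}$ up to logarithmic factors. The same is true of arbitrary drifting mixtures of these densities. The observations need not have a mean.

## 6 Conclusion

In a finite-dimensional convex model, summarizing the past by one predicted density costs at most a constant factor in minimax risk. The reason is that the optimism of the READY update never exceeds its value for a histogram. This gives a global contraction with universal constants, and optimal rates for tracking and estimation follow.

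The results have limits. The bounds without logarithms use the modified prediction step, and under feedback they are stated in Hellinger loss. The model $\mathcal P$ is fixed over time. We control expected loss and do not establish pathwise invertibility or a bound on computing time.

# Appendix

## A Examples

### A.1 Sharpness of Theorem 2

In Example 1, let $q=p_t^0$ be the density of the first cell, and let $1-x_t$ be the predicted probability of that cell. The update gives the cell probability $1-(1-\alpha)x_t$. The anchor gives it the same number divided by $1+\alpha K$. Hence

$$
1-x_{t+1}=(1-c)\{1-(1-\alpha)x_t\},\qquad c=\frac{\alpha^2K}{1+\alpha K}.
$$

The sequence converges to $x=\alpha K/\{1+(2-\alpha)\alpha K\}$ at rate $(1-c)(1-\alpha)=1-\alpha\{1+O(\alpha K)\}$. The limiting KLD is $-\log(1-x)=\alpha K\{1+O(\alpha K)\}$.

### A.2 Cubes

Suppose that the model is identified, and let $p_c$ correspond to an interior point of $\Theta\subset\mathbb R^K$. Then $p_c$ dominates a positive multiple of $\bar p$. The functions $(p-p_c)/p_c$, $p\in\mathcal P$, are therefore bounded, and they span a $K$-dimensional subspace of $L^2(p_c)$. Let $g_1,\dots,g_K$ be an orthonormal basis. For small $a$, all functions $p_c(1\pm2a\sum_i\sigma_ig_i)$ belong to $\mathcal P$. Their non-negativity gives $|a\sum_i\sigma_ig_i|\le1/2$.

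For the histogram, let $p_c$ give equal weight to all cells and put $k=\lceil K/2\rceil$. Let $g_i$ equal $\sqrt{(K+1)/2}$ on cell $2i-1$, its negative on cell $2i$, and zero elsewhere. Since $K+1\le3k$, this is a $(k,1/6)$-cube. Also $R_k\ge R_K/2$.

## B Proofs

### B.1 Lemma 1

The integrand $\log(q/\bar p)$ is at most $\log B$, so Fatou's lemma makes the objective upper semicontinuous in $\theta$. A maximizer $\pi$ exists by compactness. Its value is at least zero, the value at $\bar p$. Hence $\pi>0$ holds $Q$-almost everywhere.

For $q\in\mathcal P$ and $0<s\le1/2$, optimality against $(1-s)\pi+sq$ gives

$$
\int s^{-1}\log\{1+s(q/\pi-1)\}\,dQ\le0.
$$

The integrand is at least $-2\log2$ and increases to $q/\pi-1$ as $s\downarrow0$. Monotone convergence gives the first inequality.

If $\mathcal D(q\|g)<\infty$, then $g$ and $\pi$ are positive $q$-almost everywhere. Therefore

$$
\mathcal D(q\|\pi)-\mathcal D(q\|g)=\int q\log\frac g\pi\le\int\frac{qg}{\pi}-1\le0.\qquad\square
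$$

### B.2 Theorem 1

Fix $p\in\mathcal P$ and set

$$
v_y:=p_y-(1-\alpha)p,\qquad z:=\int v_y(y)\,\mu(dy)=S(p)-(1-\alpha).
$$

By (5), $\alpha S(p)\le z<\infty$.

*Step 1: a bound for each column.* On $\{p_y=0\}$ we have $p=v_y=0$ almost everywhere, so this set can be ignored. Expanding the square and using (3) with $q=p$ gives

$$
\begin{aligned}
\int\frac{v_y^2}{p_y}&=1-2(1-\alpha)+(1-\alpha)^2\int\frac{p^2}{p_y}\\
&\le1-2(1-\alpha)+(1-\alpha)\Big(1-\alpha\frac{p(y)}{p_y(y)}\Big)=\alpha\frac{v_y(y)}{p_y(y)}.
\end{aligned}\tag{10}
$$

*Step 2: a common weight.* Define the exponentiated value of problem (2),

$$
G(y):=\max_{q\in\mathcal P}q(y)e^{-\rho\mathcal D(p\|q)}=p_y(y)e^{-\rho\mathcal D(p\|p_y)}.
$$

The candidate $q=(1-\alpha)p+\alpha\bar p$ has $\mathcal D(p\|q)\le-\log(1-\alpha)$. Since $(1-\alpha)^\rho\ge e^{-1}$, we obtain

$$
\alpha\bar p/3\le G\le p^\sharp. \tag{11}
$$

The density $p_y$ is also a candidate in the problem for any other outcome $x$. Thus $G(x)\ge p_y(x)e^{-\rho\mathcal D(p\|p_y)}$, which means that

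$$
\frac{G(y)}{G(x)}\le\frac{p_y(y)}{p_y(x)}\qquad\text{whenever }p_y(x)>0. \tag{12}
$$

Let $A(x,y):=v_y(x)\sqrt{G(y)/G(x)}$. Its diagonal integrates to $z$. By (12) and (10),

$$
\int A(x,y)^2\,\mu(dx)\le p_y(y)\int\frac{v_y^2}{p_y}\le\alpha v_y(y).
$$

Integrating over $y$, and writing $\|\cdot\|$ for the norm of $L^2(\mu\otimes\mu)$, gives

$$
\|A\|^2\le\alpha z. \tag{13}
$$

*Step 3: trace and rank.* We use the following standard inequality. Suppose that $C(x,y)=\sum_{i=1}^ma_i(x)b_i(y)$ for all $x,y$, with $a_i\in L^2(\mu)$ and $b_i$ measurable. Then

$$
\int|C(y,y)|\,\mu(dy)\le\sqrt m\,\|C\|. \tag{14}
$$

To see this, take an orthonormal basis $e_1,\dots,e_k$ of the span of the $a_i$, where $k\le m$. Then $C(x,y)=\sum_je_j(x)d_j(y)$ for all $y$ and all $x$ outside one null set. We have $\|C\|^2=\sum_j\|d_j\|_2^2$, and the left side of (14) is at most $\sum_j\|d_j\|_2\le\sqrt k\,\|C\|$.

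*Step 4: part (i).* Because the model is affine, every $v_y$ is a linear combination of at most $K+1$ fixed members of $\mathcal P$. By (11), each of these members divided by $\sqrt G$ lies in $L^2(\mu)$. Applying (14) to $A$ and using (13) gives $z\le\sqrt{(K+1)\alpha z}$. Hence $z\le\alpha(K+1)$, which is $S(p)\le1+\alpha K$.

*Step 5: part (ii).* Define $C$ by replacing $p_y$ and $p$ in $v_y$ by their $m$-term approximations, keeping $G$ unchanged. Then

$$
|A(x,y)-C(x,y)|\le2\varepsilon(x)\sqrt{G(y)/G(x)}.
$$

By (11), $\int\varepsilon^2/G\le\alpha^2/16$ and $\int G\le S(p)\le z/\alpha$. It follows that both $\|A-C\|$ and, by Cauchy-Schwarz, $\int|A(y,y)-C(y,y)|\,\mu(dy)$ are at most

$$
2\Big(\int\frac{\varepsilon^2}G\Big)^{1/2}\Big(\int G\Big)^{1/2}\le\tfrac12\sqrt{\alpha z}.
$$

Applying (14) to $C$ gives $z\le\frac32\sqrt{m\alpha z}+\frac12\sqrt{\alpha z}\le2\sqrt{m\alpha z}$. Hence $S(p)-1\le z\le4m\alpha$. $\square$

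### B.3 Lemma 2

We may assume that $\mathcal D(q\|p)<\infty$. Then $p$ and $p_y$ are positive $q$-almost everywhere. By $\log x\le x-1$ and (3),

$$
\mathcal D(q\|p_y)-\mathcal D(q\|p)=\int q\log\frac p{p_y}\le\int\frac{qp}{p_y}-1\le\frac{\alpha}{1-\alpha}\Big(1-\frac{q(y)}{p_y(y)}\Big).
$$

Finally, $\alpha/(1-\alpha)=1/\rho$. $\square$

### B.4 Proposition 1

Write $p=p_{t|t-1}$ and $I=\int p_t^0q/p^\sharp$. By (3), $I\le1/\alpha$. Lemma 2 gives

$$
\mathbb E_{t-1}\mathcal D(q\|p_{t|t})\le\mathcal D(q\|p)-(I-1)/\rho. \tag{15}
$$

Put $w=\sqrt{qp_t^0}$, $\delta=h(q,p_t^0)$ and $s=\alpha K$. Pointwise,

$$
\frac{w^2}{p^\sharp}=2w-p^\sharp+\frac{(w-p^\sharp)^2}{p^\sharp}\ge2w-p^\sharp+\big(\sqrt w-\sqrt{p^\sharp}\big)^2.
$$

Here $2\int w=2-\delta^2$ and $\int p^\sharp\le1+s$. Since $w$ lies between $q$ and $p_t^0$, we have $\|\sqrt w-\sqrt q\|_2\le\delta$. Since $p^\sharp\ge p$, we have $\|\sqrt{p^\sharp}-\sqrt p\|_2^2\le\int(p^\sharp-p)\le s$. The triangle inequality, together with $(x-x')_+^2\ge x^2/2-x'^2$ for $x,x'\ge0$, now gives

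$$
I-1\ge-\delta^2-s+\big(h(q,p)-\delta-\sqrt s\big)_+^2\ge\tfrac12h^2(q,p)-3\delta^2-3s.\qquad\square
$$

### B.5 Theorem 2

Keep the notation $p$ and $I$. We may assume that the right side of the claimed inequality is finite. By (5), $\mathcal D(r\|\tilde p)$ is finite too.

The density $(1-\alpha)q+\alpha r$ belongs to $\mathcal P$. Lemma 1 and joint convexity of the KLD therefore give

$$
\mathcal D\big((1-\alpha)q+\alpha r\,\|\,p_{t+1|t}\big)\le(1-\alpha)\mathcal D(q\|p_{t|t})+\alpha\mathcal D(r\|\tilde p).
$$

Now use (15), the identity $(1-\alpha)/\rho=\alpha$ and the bound $I-1\ge\log I$. The conditional expectation of the right side is at most

$$
(1-\alpha)\mathcal D(q\|p)+\alpha\big[\mathcal D(r\|\tilde p)-\log I\big].
$$

Jensen's inequality under $r$ gives

$$
\log I\ge\int r\log\frac{p_t^0\,q}{r\,S(p)\,\tilde p}=\mathcal D(r\|\tilde p)-\mathcal D(r\|p_t^0)-\mathcal D(r\|q)-\log S(p).
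$$

The terms $\mathcal D(r\|\tilde p)$ cancel, and $S(p)\le1+\alpha K$ gives the first claim. Iterating (1) from $\mathcal D(q\|\bar p)\le\log B$ gives (7). $\square$

### B.6 Theorem 3

Let $J$ be geometric, with $\Pr(J=j)=\alpha(1-\alpha)^{j-1}$ for $j\ge1$. Then

$$
\mathbb EJ^{2\beta}\le(\mathbb EJ^2)^\beta\le2\alpha^{-2\beta}.
$$

For an exogenous path, take $q=p_{T+1}^0$ in (7). The sum is at most $V:=2\Delta^2\alpha^{-2\beta}$, which proves (8).

In general, $p_{T+1}^0$ is not known at earlier dates, so we use a moving comparison density. Set $q_1=p_1^0$ and $q_{t+1}=(1-\alpha)q_t+\alpha p_t^0$. Then $q_t\in\mathcal P$ is $\mathcal F_{t-1}$-measurable. It is the mixture of the densities $p_{t-j}^0$ in which the lag $j$ is distributed as $\min\{J,t-1\}$. By convexity, $\mathbb E\,\mathcal D(p_t^0\|q_t)\le V$.

Applying Theorem 2 with $q=q_t$ and $r=p_t^0$, and iterating, gives

$$
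\mathbb E\,\mathcal D(q_{T+1}\|p_{T+1|T})\le(1-\alpha)^T\log B+V+\alpha K.
$$

Inequality (9) follows from

$$
h^2(p_{T+1}^0,p_{T+1|T})\le2\mathcal D(p_{T+1}^0\|q_{T+1})+2\mathcal D(q_{T+1}\|p_{T+1|T}).\qquad\square
$$

### B.7 Corollary 1

If $q\le cp$, then $\mathcal D(q\|p)\le(2+\log c)h^2(q,p)$ (Birgé and Massart, 1998, Lemma 5). Since $p_{t|t-1}\ge\alpha^2\bar p$, we have $\mathcal D(q\|p_{t|t-1})\le Lh^2(q,p_{t|t-1})$.

The step (4) increases the KLD from $q$ by at most $-\log(1-\alpha^2)\le\alpha/\rho$. Combining these facts with Proposition 1 and $K\ge1$ gives

$$
\mathbb E_{t-1}\mathcal D(q\|p_{t+1|t})\le(1-\gamma)\mathcal D(q\|p_{t|t-1})+2\gamma L\{3h^2(q,p_t^0)+4\alpha K\}.
$$

Iteration proves the claim. $\square$

### B.8 Theorem 4

We use the method of Assouad (1983). Write $p_{a,\sigma}=p_c(1+a\sum_i\sigma_ig_i)$. For $0\le a\le\sqrt{b/k}$, these densities belong to $\mathcal P$ and lie between $p_c/2$ and $3p_c/2$. Any two of them satisfy

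$$
\frac16\int\frac{(p-p')^2}{p_c}\le h^2(p,p')\le\mathcal D(p\|p')\le2\int\frac{(p-p')^2}{p_c}. \tag{16}
$$

Set $a^2=\min\{b/k,R_k/(6k)\}$ and $n=1/(6a^2)$. Let $p_t^0=p_{a_t,\sigma}$, where $a_t=a\{1-(T+1-t)/n\}_+$ for $t\le T+1$ and $a_t=a$ afterwards. By (16),

$$
\mathcal D(p_t^0\|p_s^0)\le2ka^2\min\Big\{1,\frac{t-s}n\Big\}^2\le\frac k3(6a^2)^{1+2\beta}(t-s)^{2\beta}\le\Delta^2(t-s)^{2\beta}.
$$

Thus Assumption 3 holds.

If two sign vectors differ in one coordinate, the KLD between the laws of $(y_1,\dots,y_T)$ is at most $8\sum_{t\le T}a_t^2\le8a^2n/3<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, any estimator therefore gets each sign wrong with probability at least $1/4$.

Let $\hat\sigma$ minimize $h(\hat p,p_{a,\hat\sigma})$. By the triangle inequality and (16),

$$
h^2(\hat p,p_{a,\sigma})\ge\tfrac14h^2(p_{a,\hat\sigma},p_{a,\sigma})\ge\frac{a^2}6\,\#\{i:\hat\sigma_i\ne\sigma_i\}.
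$$

The average risk is thus at least $ka^2/24$, which is the first claim.

For the second claim, take $a_t=a$ for all $t$, with $a^2=\min\{b/k,1/(16T)\}$. The KLD between neighboring laws is at most $8Ta^2\le1/2$, and the same argument applies. $\square$

### B.9 Corollary 2

Let $d_t=\mathbb E\,\mathcal D(p^0\|p_{t+1|t})$. Then $d_0\le\log B\le K$. Inequality (1) concerns a single period, so it remains valid when the penalty varies. It gives

$$
d_t\le\frac t{t+2}d_{t-1}+\frac{4K}{(t+2)^2}.
$$

If $d_{t-1}\le4K/(t+3)$, then

$$
d_t\le4K\frac{t^2+3t+3}{(t+2)^2(t+3)}\le\frac{4K}{t+4},
$$

because $(t+2)^2(t+3)-(t^2+3t+3)(t+4)=t\ge0$. $\square$

### B.10 Corollary 3

The product $\prod_{t\le T}\hat p_t(y_t)$ equals the average of the $N$ predictive likelihoods. The cumulative expected KLD of $\hat p_t$ therefore exceeds that of any one filter by at most $\log N$. Choose the filter with $\alpha\in[\alpha_*,2\alpha_*)$. The first two terms of (8) total at most $4R_K$. The initial terms sum to at most $\alpha_*^{-1}\log B$. $\square$

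### B.11 Proposition 2

*Upper bounds.* Take

$$
\bar p(y)=\tfrac12\{\phi(y-M)+\phi(y+M)\}=\phi(y)e^{-M^2/2}\cosh(My).
$$

Assumption 2 holds with $B=2e^{M^2/2}$. Truncate the expansion $\phi(y-u)=\phi(y)\sum_{j\ge0}u^jH_j(y)/j!$ after $m$ terms and integrate against $\theta$. The error is at most $\varepsilon=\phi\sum_{j\ge m}M^j|H_j|/j!$. Since $\int H_j^2\phi=j!$,

$$
\int\frac{\varepsilon^2}{\bar p}\le e^{M^2/2}\Big(\sum_{j\ge m}\frac{M^j}{\sqrt{j!}}\Big)^2\le C_M\frac{M^{2m}}{m!}.
$$

This is at most $\alpha^3/48$ for some $m=O(\ell(1/\alpha))$, and the same $m$ works for all larger $\alpha$. Theorem 1(ii) bounds $K_\alpha$. The upper bound in (i) follows from (8) with $\alpha=\{\Delta^2/\ell(1/\Delta)\}^{1/(1+2\beta)}$. The upper bound in (ii) follows from Corollary 2.

*Lower bounds.* Let $X$ be uniform on $[-M,M]$, let $Z$ be an independent standard normal variable, and let $p_c$ be the density of $Y=X+Z$. For a polynomial $w$ of degree at most $k$ with $\mathbb Ew(X)=0$, put $g_w(y)=\mathbb E[w(X)|Y=y]$. Write $\|w\|_\infty$ for the supremum of $|w|$ on $[-M,M]$. If $\|w\|_\infty\le1/2$, then $|g_w|\le1/2$ and $p_c(1+g_w)\in\mathcal P$.

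Let $\psi$ be obtained from $w$ by replacing each monomial $u^j$ by $H_j$. Then $\psi(u+z)=\sum_{j\le k}w^{(j)}(u)H_j(z)/j!$, and so

$$
\mathbb E\psi(u+Z)=w(u),\qquad\mathbb E\psi(u+Z)^2=\sum_{j\le k}\frac{w^{(j)}(u)^2}{j!}.
$$

Markov's polynomial inequality gives $\|w^{(j)}\|_\infty\le(k^2/M)^j\|w\|_\infty$. Expansion in Legendre polynomials gives $\|w\|_\infty^2\le(k+1)^2\,\mathbb Ew(X)^2$. Therefore

$$
\frac{\|w\|_\infty^2}{(k+1)^2}\le\mathbb Ew(X)^2=\mathbb E[\psi(Y)g_w(Y)]\le2(1+k^2/M)^k\,\|w\|_\infty\|g_w\|_{L^2(p_c)}.
$$

Thus $\|w\|_\infty\le\Lambda_k\|g_w\|_{L^2(p_c)}$, where $\Lambda_k=2(k+1)^2(1+k^2/M)^k$. It follows that the functions $g_w$ form a $k$-dimensional space. Any orthonormal basis of this space gives a $(k,b_k)$-cube with

$$
b_k=1/(4\Lambda_k^2)\ge e^{-C_Mk\log(k+1)}.
$$

For a small constant $c>0$, the choice $k=\lfloor c\,\ell(1/\Delta)\rfloor$ has $b_k\ge\Delta^{1/2}\ge R_k$ for small $\Delta$. Likewise, $k=\lfloor c\,\ell(T)\rfloor$ has $b_k\ge T^{-1/2}\ge k/T$ for large $T$. Theorem 4 gives both lower bounds. $\square$

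### B.12 Proposition 3

Let $\nu_0$ be the smallest number of degrees of freedom in $U$, and let $\bar p$ be any kernel with $\nu=\nu_0$. Then $\bar p(y)\asymp(1+y^2)^{-(\nu_0+1)/2}$, and Assumption 2 holds.

Write $f(y,u)=c(\nu)s^{-1}W^{-(\nu+1)/2}$, where $W=1+(y-\xi)^2/(\nu s^2)$. For $u\in U$, the ratio $W/(1+y^2)$ stays in a compact subinterval of $(0,\infty)$. A complex perturbation of $u$ of size $\delta$ changes this ratio by $O(\delta)$, uniformly in $y$. Hence, for a small fixed $\delta<\nu_0/2$, the kernel is holomorphic near every closed polydisc of radius $\delta$ centered in $U$. On these polydiscs,

$$
|f(y,u)|\le F(y):=C(1+y^2)^{-(\nu_0+1-\delta)/2},\qquad\int\frac{F^2}{\bar p}<\infty.
$$

Partition $U$ into a fixed number $N$ of boxes with sides at most $\delta/2$. On each box, expand $f(y,\cdot)$ about one of its points and keep the powers below $J$ in each of the three coordinates. By Cauchy's estimates, the coefficient with multi-index $j$ is at most $\delta^{-|j|}F(y)$ in absolute value. The remainder is therefore at most

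$$
F(y)\sum_{j:\,\max_ij_i\ge J}2^{-|j|}\le24\cdot2^{-J}F(y).
$$

Integrating against $\theta$ gives an approximation with $m=NJ^3$ terms. It satisfies the conditions of Theorem 1(ii) for some $J=O(\log(1/\alpha))$. $\square$
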